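# Exact Cumulant Orders for Latent Hawkes Processes under Non-invertible Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning seeks latent causal variables behind mixed observations. Recent work extends this goal to latent Hawkes processes under non-invertible mixing, using cumulants of a finite but unspecified order. We determine how large that order must be when $p$ latent processes are mixed linearly into $n$ sensors. For generic mixing and mean rates, $n\ge3$ and $d\ge5$, cumulants up to order $d$ identify every kernel matrix if and only if $p<\binom{n+\lfloor d/2\rfloor}{n}$. Above this threshold, networks with complementary causal graphs share all these cumulants, at every lag and resolution. For arbitrary mixing, the required order is exponential in the corank of the mixing matrix. We construct networks of corank $3,4,5,6,7,8,\dots$ that need orders $10,15,21,30,45,63,\dots$, tripling every three steps. The construction works for every kernel shape, and we prove that these orders are exactly optimal when the kernels share a generic shape.

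## 1 Introduction

Many scientific recordings are superpositions of interacting event streams. An electrode, for example, responds to several neurons, and the object of interest is the network through which they excite one another. There are often more streams than sensors, so the mixing cannot be inverted. Higher-order cumulants are a standard remedy. They carry more information than the covariance, and independent Gaussian noise does not affect them.

Ren, Wang and Huang (2026) bring this approach to latent Hawkes processes. They relate cumulants to the Veronese variety and state identifiability conditions for generic mixing. Their Appendix D.1 reduces identification to finding a minimal cumulant order, which it describes as tractable but does not compute. Any strengthening of their theory depends on the size of this order. We therefore ask *how many latent processes a given order can identify under generic mixing*, and *what order is needed once genericity is dropped*.

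**Contributions.**

- We find the exact number of latent processes that order $d$ identifies under generic linear mixing, uniformly over nonparametric kernels (Theorem 1).
- We construct networks that need order $\Theta(3^{c/3})$, where $c$ is the corank of the mixing (Theorem 2). An exponential bound survives a family of soft interventions that targets every node (Proposition 1).
- We show that, for a generic common kernel shape, this construction cannot be improved by a single order (Theorem 3).

## 2 Related Work

**Causal disentanglement from cumulants.** Wang and Seigal (2024) study overcomplete independent component analysis, and Leyes Carreno, Meroni and Seigal (2024) recover linear causal models from interventional cumulants. Ren et al. (2026) adapt these ideas to an autoregressive surrogate of the Hawkes process with independent noise. Their theorems assume that certain cumulants vanish and that an ideal built from $p$ environments is zero-dimensional. We work with the point process itself and make neither assumption. Our results describe what can be guaranteed without them.

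**Identifying Hawkes networks.** When all components are observed, two orders determine the kernels (Bacry and Muzy, 2016), and Achab et al. (2018) estimate the branching matrix from three integrated cumulants. With hidden components, Jin and Huang (2026) use covariance ranks under a common kernel shape and structural conditions on the graph. Jung and Lee (2026) exhibit second-order ambiguity caused by a latent signal and obtain local identification from third order in small dimensions. To our knowledge, no earlier work determines the order needed under non-invertible mixing.

**Trees and moment problems.** Our proofs use the cluster representation of Hawkes and Oakes (1974) and the tree expansion of Jovanović, Hertz and Rotter (2015). They also use classical moment matching for mixtures (see Lindsay, 1989) and the flat extension argument of Curto and Fialkow (1996).

The link between trees and the merging of nodes parallels that between tree homomorphism counts and colour refinement (Dvořák, 2010; Dell, Grohe and Rattan, 2018). For patterns of bounded treewidth, exponential lower bounds on the size of a distinguishing pattern were recently proved (Lichter and Vinall-Smeeth, 2026; see also arXiv:2612.37711). Exponential growth also occurs in the length of non-associative algebras (Guterman and Kudryavtsev, 2020). Those results do not concern cumulants. Here only the leaves of a tree count toward its order, the weights must define a stable point process, and individual trees are not directly observed.

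## 3 Problem Setup: Linear Mixtures of Latent Point Processes

### 3.1 Preliminaries and notations

Products and exponentials of vectors are entrywise. A *subalgebra* of $\mathbb R^p$ is a subspace closed under products. It need not contain the all-ones vector. Every subalgebra is spanned by the indicators of disjoint sets, which we call its *classes*.

For a subspace $Y$, let $P_k(Y)$ be the span of all products of between $1$ and $k$ elements of $Y$, and let $\operatorname{alg}(Y)=\bigcup_kP_k(Y)$. A property of finitely many parameters holds *generically* if it holds outside a proper algebraic subset.

### 3.2 The generative model

A model $\Theta=(F,\mu,\Phi)$ specifies a stationary Hawkes process $N$ with $p$ nodes and an observed random measure $O$:
$$
\lambda^i_t=\mu_i+\sum_{j=1}^p\int_{(-\infty,t)}\phi_{ij}(t-s)\,dN^j_s,\qquad O=FN,\qquad F\in\mathbb R^{n\times p}.
$$
We write $f_j$ for the $j$th column of $F$. All models satisfy the following condition.

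**Assumption 1.** The baselines $\mu_i$ are positive. The kernels $\phi_{ij}$ are nonnegative and integrable. The matrix $G=\int_0^\infty\Phi$ has spectral radius less than one.

The mean *rates* are $\Lambda=(I-G)^{-1}\mu$, and we put $A=G^\top$. The *causal graph* has an edge $j\to i$ when $G_{ij}>0$. The *corank* is $p-\operatorname{rank}F$. A model has *shape* $h$ if $\Phi(t)=Gh(t)$ for a probability density $h$ on $(0,\infty)$.

## 4 Identifiability Theory

We first define what cumulants of a given order can distinguish. We then treat generic mixing, arbitrary mixing and interventions. The proofs are in Appendices A–C.

### 4.1 Cumulant equivalence classes

For bounded, compactly supported $\theta:\mathbb R\to\mathbb R^n$, write $O(\theta)=\int\theta\cdot dO$.

**Definition 1 (Agreement to order $d$).** Two models *agree to order $d$* if $\kappa_k(O(\theta))=\kappa_k(O'(\theta))$ for all such $\theta$ and all $k\le d$.

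By polarization, this is equality of all joint cumulants of order at most $d$. Our lower bounds therefore hold at all bin widths and lags simultaneously.

Some models are redundant even when the whole law is known. Suppose a model has shape $h$, and a proper subalgebra of $\mathbb R^p$ contains the rows of $F$ and is invariant under $A$. Nodes outside its classes are invisible and have no visible descendants. Nodes in one class have the same column of $F$ and the same mean number of children in each class. Deleting the former and merging the latter gives a smaller model with the same observed law.

**Definition 2 (Reduced model).** A model of shape $h$ is *reduced* if no such proper subalgebra exists.

### 4.2 Identifying generic mixtures

**Theorem 1 (Threshold under generic mixing).** *Let $d\ge2$, $b=\lfloor d/2\rfloor$ and $K=\binom{n+b}{n}$.*

*(a) Suppose that $p>K$, or that $p=K$ and the first row of $F$ is positive. For every positive $\Lambda$ and every $h$, there are two models with mixing $F$, rates $\Lambda$ and shape $h$ that agree to order $d$ and have non-isomorphic causal graphs. If $F$ is also generic, then $\Lambda$ can be chosen so that every ordered pair of nodes is an edge in exactly one of the two graphs.*

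*(b) Suppose that $p<K$, and that either $d$ is odd or $(n+1)K<\binom{n+d}{n}$. For generic $(F,\Lambda)$, every model with mixing $F$ and rates $\Lambda$ is determined up to permutation, among all models with at most $p$ nodes, by its cumulants up to order $d$. No common shape is assumed.*

For even $d$, the ratio $\binom{n+d}{n}/K=\prod_{i=1}^n\frac{2b+i}{b+i}$ increases with $b$. At $b=3$ it equals $(n+4)(n+5)(n+6)/120$, which exceeds $n+1$ for $n\ge3$. Thus $p<K$ is the exact condition whenever $n\ge3$ and $d\ge5$, and for every $n$ when $d\ge3$ is odd.

For comparison, the dimension count in the proof of Lemma C.1 of Ren et al. allows $p<\binom{n+d-1}{d}-n$. With ten sensors and order six, this is $p\le4994$. A guarantee that covers all Hawkes kernels from one environment stops at $p=285$.

If the columns of $F$ are distinct and nonzero, the jumps of $O$ reveal $N$. The two models in (a) then have different laws, so the obstruction comes from truncating the cumulants.

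**Example 1.** Take $F=(1\;\;2)$, $\Lambda=(4,1)$ and
$$
G=\begin{pmatrix}1/4&0\\0&1/4\end{pmatrix},\qquad G'=\begin{pmatrix}0&1/2\\1/8&0\end{pmatrix}.
$$
The first model has two independent self-exciting processes. The second has only mutual excitation. They agree to order three for every common shape.

**Intuition for Theorem 1.** A cumulant of order $d$ is a sum over trees with $d$ leaves. Cutting an edge leaves at most $\lfloor d/2\rfloor$ of them on one side. The relevant Veronese embedding therefore has degree $\lfloor d/2\rfloor$. A linear dependence among the embedded columns gives a direction in which the kernels can change undetected.

### 4.3 Identifying arbitrary mixtures

For $c\ge0$, define
$$
D(c)=\max\bigl\{(2m+1)\,m_1\cdots m_r:\ m+m_1+\dots+m_r=c+1\bigr\},\tag{1}
$$
where $r\ge0$ and $m,m_1,\dots,m_r$ are positive integers. Replacing $m\ge4$ by $m-2$ and adding a factor $2$ increases the product, so $m\le3$ at the maximum. The usual rule for maximizing a product with a given sum then yields, for $k\ge0$,
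$$
D(3k+1)=5\cdot3^k,\qquad D(3k+2)=7\cdot3^k,\qquad D(3k+3)=10\cdot3^k.
$$

| $c$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 30 |
|---|---|---|---|---|---|---|---|---|---|---|
| $D(c)$ | 3 | 5 | 7 | 10 | 15 | 21 | 30 | 45 | 63 | 196830 |

**Theorem 2 (Exponential lower bound).** *For every $n\ge1$, $c\ge3$ and shape $h$, there are two reduced models of shape $h$ such that:*

1. *they have the same baseline and the same mixing matrix $F\in\{0,1,2,3\}^{n\times(n+c)}$, which has rank $n$ and no zero column;*
2. *their causal graphs are not isomorphic;*
3. *they agree to order $D(c)-1$, but not to order $D(c)$.*

The matching upper bound needs a shape that keeps different trees distinguishable. Write $\hat h(\omega)=\int h(t)e^{\mathrm i\omega t}dt$ and $\omega_S=\sum_{l\in S}\omega_l$.

**Definition 3 (Free shape).** A shape $h$ is *free* if, for every $k\ge2$, the functions $\hat h(\omega_S)$ with $\emptyset\ne S\subsetneq[k]$ are algebraically independent over $\mathbb C$ on the hyperplane $\omega_1+\dots+\omega_k=0$.

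**Lemma 1 (Generic shapes are free).** *Free shapes form a dense $G_\delta$ subset of the probability densities in $L^1(0,\infty)$. The density $(2\pi)^{-1/2}t^{-3/2}e^{-1/(2t)}$ is free.*

**Theorem 3 (Matching upper bound).** *Let $h$ be free. If two models of shape $h$ and corank at most $c$ agree to order $D(c)$, then their observations have the same law. If both are reduced, they are equal up to a permutation of the nodes.*

Hence, for every free shape, every number of sensors and every $c\ge3$, the worst-case order is exactly $D(c)$.

**Intuition for Theorems 2 and 3.** Suppose that a signed combination of nodes is invisible below order $W$. An $m$th finite difference over new parent nodes gives a combination that is invisible below order $mW$. Feedback lets all layers share one reference node, so this step costs only $m$ nodes. A final moment-matching step costs $m$ nodes and gains a factor $2m+1$. Conversely, when the algebra of distinguishable nodes gains $m$ dimensions, the order needed to span it grows by at most a factor $m$.

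### 4.4 Persistence under soft interventions

**Proposition 1.** *Modify both models of Theorem 2 in the same way. Replace the baseline by any positive vector, and add $t_iF_{1j}$ to each $G_{ij}$, where $t\ge0$ keeps all column sums of $G$ below one. The modified models have equal cumulants of every order less than $D(c)/7$.*

Taking $t$ supported on one coordinate gives a soft intervention on that node. Thus the required order can remain exponential with one such environment for every node and any number of baseline shifts.

## 5 Concluding Remark

We determined the cumulant order needed to identify latent Hawkes networks in two regimes. Under generic mixing, it is governed by interpolation in half the degree. Under arbitrary mixing, it triples with every three dimensions that the mixing loses.

Our lower bounds hold for every shape, and hence for nonparametric kernels. Theorem 3 requires a common free shape, which excludes the exponential density. We do not know whether exponential or unrelated kernels can force still higher orders. Nonlinear mixing and hard interventions are also outside our results.

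## A Useful Lemmas

### A.1 Cluster equations

In the Hawkes–Oakes representation, immigrants of type $j$ arrive at rate $\mu_j$. Every event of type $j$ has children of type $i$ according to a Poisson process of delays with intensity $\phi_{ij}$. Under Assumption 1, cluster sizes have an exponential moment.

Consider a model of shape $h$. Put $(Hg)(t)=\int h(s)g(t+s)\,ds$. For bounded $\theta$, let
$$
x_j(t)=\mathbb E\exp\Bigl(\varepsilon\sum_{(i,s)}f_i\cdot\theta(t+s)\Bigr),
$$
where the sum runs over the types and times in a cluster rooted at $(j,0)$, including the root. This is a power series in $\varepsilon$ with bounded coefficients and constant term $1$. The Poisson exponential formula gives
$$
x=\exp\bigl(\varepsilon F^\top\theta+AH(x-1)\bigr).\tag{2}
$$

If $\theta$ has compact support, the nonconstant coefficients are integrable, and
$$
\log\mathbb Ee^{\varepsilon O(\theta)}=\int\mu\cdot(x-1)\,dt=\int\Lambda\cdot\bigl(x-1-\log x+\varepsilon F^\top\theta\bigr)dt.\tag{3}
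$$
The second equality uses $\mu=\Lambda-G\Lambda$, equation (2), and $\int Hg=\int g$.

Next let $\theta_l(t)=e^{\mathrm i\omega_lt}\theta_l(0)$ for $l\in[k]$, with $\sum_l\omega_l=0$. Put $Z_l=\sum_{(i,s)}f_i\cdot\theta_l(s)$. Then
$$
\lim_{T\to\infty}T^{-1}\kappa\bigl(O(\theta_1\mathbf 1_{(0,T]}),\dots,O(\theta_k\mathbf 1_{(0,T]})\bigr)=\sum_j\mu_j\,\mathbb E_j[Z_1\cdots Z_k],\tag{4}
$$
where $\mathbb E_j$ refers to a root of type $j$. To see this, polarize (3) and expand over $k$-tuples of events in a cluster. Integrating the root time gives each tuple the weight $(T-\text{diameter})_+$. Dominated convergence gives (4).

Throughout, $O(\varepsilon^k)$ denotes a series divisible by $\varepsilon^k$.

**Lemma A.1 (Comparison).** *Let $\Psi$ be analytic near the origin with $\Psi(0,0)=0$. Suppose its Jacobian $L$ in the second argument at the origin has $\|L\|_{\infty\to\infty}<1$. If two series with bounded coefficients and zero constant term both solve $u\equiv\Psi(\varepsilon\theta,Hu)\pmod{\varepsilon^k}$, they agree modulo $\varepsilon^k$.*

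*Proof.* Otherwise, the first nonzero coefficient $e$ of their difference satisfies $e=LHe$. This is impossible because $H$ does not increase the supremum norm. ∎

### A.2 Balanced algebras

The spaces $P_k(Y)$ increase strictly until they reach $\operatorname{alg}(Y)$. Hence
$$
P_k(Y)=\operatorname{alg}(Y)\quad\text{whenever }k\ge\dim\operatorname{alg}(Y)-\dim Y+1.\tag{5}
$$

To compare two models, take disjoint node sets $X,X'$ and work in $\mathbb R^{X\sqcup X'}$. Let $Y_0$ be the row space of $[F\;\;F']$, and put
$$
\nu(v)=\sum_{j\in X}\Lambda_jv_j-\sum_{j\in X'}\Lambda'_jv_j.
$$
Call a subalgebra *balanced* if $\nu$ vanishes on it. Each of its classes then meets both $X$ and $X'$, with equal total rates. In particular, restriction to either side is injective.

**Lemma A.2 (Flat extension).** *Let $m\ge1$. Suppose that $P_m(Y)$ and $\operatorname{alg}(Y)$ have the same restriction to $X$ and the same restriction to $X'$. If $\nu$ vanishes on all products of between $2$ and $2m+1$ elements of $Y$, then $\operatorname{alg}(Y)$ is balanced.*

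*Proof.* Take $v\in P_{m+1}(Y)$. Choose $w\in P_m(Y)$ equal to $v$ on $X$, and $w'\in P_m(Y)$ equal to $v-w$ on $X'$. Then
$$
0=\nu\bigl((v-w)w'\bigr)=-\sum_{j\in X'}\Lambda'_j(v_j-w_j)^2.
$$
Thus $v=w$, and so $\operatorname{alg}(Y)=P_m(Y)$. This algebra contains the indicator of its support. Each of its elements is therefore a product of two elements of $P_m(Y)$, and $\nu$ vanishes on such products. ∎

## B Proof of Supportive Results

### B.1 Proof of Lemma 1

The stated density $h_0$ is the Lévy density, with $\hat h_0(\omega)=\exp(-|\omega|^{1/2}(1-\mathrm i\operatorname{sgn}\omega))$. Choose positive, algebraically independent $\omega_1,\dots,\omega_{k-1}$, and let $\omega_k$ be minus their sum. For nonempty $S\subseteq[k-1]$, the numbers $\omega_S$ are non-associate primes of $\mathbb Q[\omega_1,\dots,\omega_{k-1}]$. Their square roots are therefore linearly independent over $\mathbb Q$.

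Consider a monomial with exponent $e_S$ on $\hat h_0(\omega_S)$ and exponent $e'_S$ on $\hat h_0(\omega_{[k]\setminus S})$. Along the ray $t^2\omega$, $t>0$, it equals
$$
\exp\Bigl(-t\sum_S\sqrt{\omega_S}\,\bigl[(e_S+e'_S)-\mathrm i(e_S-e'_S)\bigr]\Bigr).
$$
Distinct monomials have distinct exponential rates, so they are linearly independent. Hence $h_0$ is free.

Linear independence of finitely many monomials means that some evaluation determinant is nonzero. This is an open condition on $h$, and freeness is a countable intersection of such conditions. On the segment from any $h$ to $h_0$, a determinant that is nonzero at $h_0$ is a nonzero polynomial in the segment parameter. So all but countably many points of the segment are free. ∎

### B.2 Separating the trees

For two models of shape $h$, let $A$ act on $\mathbb R^{X\sqcup X'}$ as $G^\top\oplus G'^\top$. Define *branches* recursively:

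- If $y$ is a row of $[F\;\;F']$ and $e\ge0$, then $A^ey$ is a branch with one leaf.
- If $v_1,\dots,v_s$ are branches, $s\ge2$ and $e\ge1$, then $A^e(v_1\cdots v_s)$ is a branch. Its leaves are those of $v_1,\dots,v_s$ together.

Let $V_k$ be the span of all products of one or more branches with at most $k$ leaves in total. Then $AV_k\subseteq V_k$ and $V_kV_l\subseteq V_{k+l}$.

**Lemma B.1.** *If $h$ is free and the models agree to order $d$, then $\nu$ vanishes on $V_kV_l$ whenever $k+l\le d$.*

*Proof.* It suffices to treat a product of at least two branches with $k\le d$ leaves in total. Label its leaves by $[k]$. In (4), choose $\theta_l(0)$ to select the row $y_l$ that appears at leaf $l$.

Work first in one model. Let $M_S$ and $C_S$ be the joint moment and joint cumulant of $(Z_l)_{l\in S}$, as vectors indexed by the root type. Put $z_S=\hat h(\omega_S)$. The moment–cumulant formula gives $M_S=C_S+Q_S$, where $Q_S$ sums $\prod_BC_B$ over the partitions of $S$ into at least two blocks $B$.

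Since offspring are Poisson, $C_S=z_SAM_S$, with the extra term $y_l$ when $S=\{l\}$. Solving gives
$$
C_{\{l\}}=\sum_{e\ge0}z_{\{l\}}^eA^ey_l,\qquad C_S=\sum_{e\ge1}z_S^eA^eQ_S\quad(|S|\ge2).\tag{6}
$$
As $z_{[k]}=1$, the limit (4) equals $\mu\cdot(I-A)^{-1}Q_{[k]}=\Lambda\cdot Q_{[k]}$.

By (6), this is a rational function of the variables $z_S$, $\emptyset\ne S\subsetneq[k]$. Its denominator does not vanish when all $|z_S|\le1$. The functions of the two models agree at every frequency vector. By freeness they agree identically, so their Taylor coefficients agree.

A term in the expansion of (6) is a nested partition of $[k]$ with an exponent on each block. The monomial determines the term, because the proper non-singleton blocks are exactly the sets $S$ with $|S|\ge2$ and positive exponent. Our product of branches is one such term. Its pairing with the rates is therefore the same in both models. ∎

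## C Proof of Main Identifiability Theory

### C.1 Proof of Theorem 1(a)

**Construction.** If $p>K$, prepend a row of ones to $F$. Agreement for the enlarged observation implies agreement for the original one. In both cases the first row $\ell$ is now positive, and the row space $Y$ satisfies $\dim P_b(Y)<p$. Indeed, this dimension is at most $K$ with the added row and at most $K-1$ without it.

Write $\langle v\rangle=\Lambda\cdot v$. Choose $w\ne0$ with $\langle wv\rangle=0$ for all $v\in P_b(Y)$, and set
$$
G^\tau_{ij}=\gamma\Lambda_i(\ell_i\ell_j+\tau w_iw_j),\qquad\mu^\tau=(I-G^\tau)\Lambda.
$$
Fix two values of $\tau$ for which $G^\tau\ge0$. Take $\gamma>0$ so small that both models satisfy Assumption 1, $\gamma\langle\ell^2\rangle<1$, and $|\tau|\gamma\langle w^2\rangle<1$.

**Agreement.** Put $\alpha=\gamma\langle\ell(x-1)\rangle$, $\beta=\tau\gamma\langle w(x-1)\rangle$ and $z=\varepsilon F^\top\theta+\ell H\alpha$. Equation (2) becomes $x=\exp(z+wH\beta)$. The series $z$ has zero constant term and takes values in $Y$. Therefore
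$$
\langle w(e^z-1)\rangle=O(\varepsilon^{b+1}),\qquad\langle w\ell e^z\rangle=O(\varepsilon^b).\tag{7}
$$

Now
$$
\beta=\tau\gamma\langle w(e^z-1)\rangle+\tau\gamma\langle we^z(e^{wH\beta}-1)\rangle.
$$
A first nonzero coefficient $\beta_k$ with $k\le b$ would satisfy $\beta_k=\tau\gamma\langle w^2\rangle H\beta_k$, which is impossible. Hence $\beta=O(\varepsilon^{b+1})$.

Expanding in $H\beta$ and using (7) gives
$$
\alpha=\gamma\langle\ell(e^z-1)\rangle+O(\varepsilon^{2b+1}),\qquad\langle x-1-\log x\rangle=\langle e^z-1-z\rangle+O(\varepsilon^{2b+2}).
$$
By Lemma A.1, the first equation determines $\alpha$, and hence $z$, modulo $\varepsilon^{2b+1}$ independently of $\tau$. Since $e^z-1-z$ starts in degree two, it is determined modulo $\varepsilon^{2b+2}$. By (3), the models agree to order $2b+1\ge d$.

**Graphs.** As $\langle w\ell\rangle=0$, the vector $w$ has entries of both signs. So there is a largest $\tau$ with $G^\tau\ge0$, and its matrix has a zero entry. The matrix $G^0$ is positive, so these two graphs are not isomorphic.

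For generic $F$, restriction of $P_b(Y)$ to any $p-1$ coordinates is injective. Thus $P_b(Y)$ contains no coordinate vector, and its Euclidean orthogonal complement contains a vector $v$ with no zero entry. Take $\Lambda_j=|v_j|/\ell_j$ and $w_j=\ell_j\operatorname{sgn}v_j$. Then $G^1$ joins exactly the pairs of equal sign, and $G^{-1}$ joins exactly the pairs of opposite sign. Only the first has loops. ∎

Example 1 is the case $w=(1,-2)$, $\gamma=1/32$, $\tau=\pm1$.

### C.2 Proof of Theorem 1(b)

Let a model with $p'\le p$ nodes agree with the given one to order $d$. Their moment measures up to order $d$ then coincide. Distinct events occur at distinct times almost surely. Restricting the moment measures to the diagonals $t_1=\dots=t_k$ therefore shows that
$$
\nu\text{ vanishes on }P_d(Y_0).\tag{8}
$$

There are $K-1\ge p$ monomials of degrees $1,\dots,b$ in $n$ variables. For generic $F$, their evaluations on its columns span $\mathbb R^X$. By (8), their rate-weighted Gram matrices on $X$ and $X'$ coincide. Hence $p'=p$, and their evaluations also span $\mathbb R^{X'}$.

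**Mixing and rates, odd $d$.** Lemma A.2 with $m=b$ shows that $\operatorname{alg}(Y_0)$ is balanced. It restricts onto both sides, so its classes pair the nodes of $X$ with those of $X'$. Paired nodes have equal columns and equal rates.

**Mixing and rates, even $d$.** We use Theorem 1.1 of Chiantini, Ottaviani and Vannieuwenhoven (2017):

> Let $d\ge3$ and $r<\binom{n+d}{n}/(n+1)$. A sum of $d$th powers of $r$ general linear forms in $n+1$ complex variables has no other expression as a sum of at most $r$ such powers, unless $(d,n,r)$ is $(6,2,9)$, $(4,3,8)$ or $(3,5,9)$.

Our hypothesis forces $d\ge4$, allows $r=p+1\le K$, and excludes the exceptions. Uniqueness is invariant under linear changes of variables, so one linear form may be fixed to be $\xi_0$. Thus, for generic $(F,\Lambda)$, the decomposition
$$
\xi_0^d+\sum_j\Lambda_j(\xi_0+f_j\cdot\xi)^d
$$
is unique. By (8), this form also equals $a\xi_0^d+\sum_j\Lambda'_j(\xi_0+f'_j\cdot\xi)^d$, where $a=1+\sum_j\Lambda_j-\sum_j\Lambda'_j$. Since every $f_j\ne0$, uniqueness gives $F'=F$ and $\Lambda'=\Lambda$ after a permutation.

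**Kernels.** Restrict the moment measures to the sets $\{t_1=\dots=t_i,\ t_{i+1}=\dots=t_k\}$ with $1\le i,k-i\le b$. This gives the mixed second moment measure of $v\cdot N$ and $w\cdot N$, for any products $v,w$ of between $1$ and $b$ rows of $F$. These vectors span $\mathbb R^p$, so $N$ and $N'$ have the same covariance measure.

The conclusion is now the second-order uniqueness theorem of Bacry and Muzy (2016), whose short proof we recall. Put $R=(I-\hat\Phi)^{-1}$ and $\Sigma=\operatorname{diag}\Lambda$. The spectrum of $N$ is $R\Sigma R^*$ (Hawkes, 1971). Equality of spectra gives
$$
(R'^{-1}R-I)\Sigma=\Sigma(R^{-1}R'-I)^*.
$$
The two sides are Fourier transforms of integrable functions supported on opposite half-lines. Both vanish, so $\Phi=\Phi'$ and $\mu=\mu'$. ∎

### C.3 Proof of Theorem 2

First let $n=1$. For $c\ge3$, the maximum in (1) is attained with $r\ge1$ and $m,m_1,\dots,m_r\in\{2,3\}$. Put $W_s=m_1\cdots m_s$ and $D=(2m+1)W_r=D(c)$.

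**Nodes.** Let $J=\{(s,l):1\le s\le r,\ 1\le l\le m_s\}$ and $*=(r,m_r)$. Replace $*$ by $m+1$ copies, with labels and weights
$$
a=2m+1-4k,\qquad\pi_a=4^{-m}\binom{2m+1}{2k},\qquad k=0,\dots,m.
$$
There are $c+1$ nodes in total. The binomial theorem gives
$$
E_\pm(y):=\sum_a\pi_ae^{\pm ay}=\cosh^{2m+1}y\pm\sinh^{2m+1}y.\tag{9}
$$
In particular, $\sum_a\pi_a=1$ and $\sum_aa\pi_a=0$.

Set $f_{(1,l)}=l$, and $f_{(s,l)}=1$ for $s\ge2$. Each copy inherits $f_*$. Copy $a$ has baseline $\pi_a$, and all other nodes have baseline $1$.

**Edges.** For a vector $u$ indexed by the nodes, put $\bar u_*=\sum_a\pi_au_a$, and $\bar u_j=u_j$ for $j\in J\setminus\{*\}$. Also put $\bar u_{(1,0)}=0$, and $\bar u_{(s,0)}=\bar u_{(1,1)}$ for $s\ge2$. Define the linear forms
$$
\rho=\frac{2m+1}{f_*}\,\bar u_*+31\sum_{j\in J\setminus\{*\}}\bar u_j,\qquad\delta_s=\sum_{l=0}^{m_s}(-1)^{m_s-l}\binom{m_s}{l}\bar u_{(s,l)}.
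$$
We specify the columns of $G^\pm$ through the forms $g_j(u)=\sum_iG_{ij}^\pm u_i$:
$$
g_{(1,l)}=\gamma l\rho,\qquad g_{(s,l)}=\gamma(\rho+l\delta_{s-1})\quad(s\ge2),\qquad g_a=g_*\pm\gamma a\delta_r.
$$
Here $g_*$ is given by whichever of the first two formulas applies to $*$.

The coefficients of each $\delta_s$ have absolute value at most $3$, and $|a|\le7$. So for $j\ne*$, the coefficient of $\bar u_j$ in every form is at least $\gamma(31-9-21)>0$.

Among the $\delta_s$, only $\delta_r$ contains $\bar u_*$, and it does so with coefficient $1$. Thus $\bar u_*$ has a positive coefficient in each $g_j$ with $j\in J$, and coefficient $\gamma(2m+1\pm a)$ in $g_a$. The labels range from $-(2m-1)$ to $2m+1$. Hence $G^+$ is positive, while $G^-$ is nonnegative and has zeros in column $a=2m+1$. The graphs have different numbers of edges. Choose $\gamma>0$ so small that all column sums are at most $1/2$.

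**Multiplying the order.** Substitute $u=x-1$, and put $\xi=\varepsilon\theta+\gamma H\rho$ and $y_s=\gamma H\delta_s$. For $l\ge0$, define $U_{(1,l)}=e^{l\xi}$, and $U_{(s,l)}=e^{\xi+ly_{s-1}}$ for $s\ge2$. Equation (2) yields the closed system
$$
1+\bar u_j=U_j\quad(j\ne*),\qquad1+\bar u_*=U_*E_\pm(y_r).\tag{10}
$$
The first identity also holds for the indices $(s,0)$. The binomial theorem now gives
$$
\delta_1=(e^\xi-1)^{m_1},\qquad\delta_s=e^\xi(e^{y_{s-1}}-1)^{m_s}\quad(s\ge2),\tag{11}
$$
except that $\delta_r$ has the additional term $U_*(E_\pm(y_r)-1)$.

By (9), this term vanishes to at least twice the order of $\delta_r$. Since $\delta_r$ has zero constant term, the additional term does not affect its leading coefficient. Induction on $s$ gives
$$
\delta_s=O(\varepsilon^{W_s}),\qquad1\le s\le r.\tag{12}
$$

**Agreement below order $D$.** The two systems (10) differ only by $2U_*\sinh^{2m+1}y_r$, which is $O(\varepsilon^D)$ by (12). Their common Jacobian $L$ in $H\bar u$ has as its rows the coefficients of the forms $g_j$, $j\in J$. It is nonnegative with row sums at most $1/2$, where for the row $*$ we use $g_*=\sum_a\pi_ag_a$.

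Lemma A.1 gives $\bar u^+\equiv\bar u^-\pmod{\varepsilon^D}$. By (3), the cumulant generating function is $\int\sum_{j\in J}\bar u_j\,dt$. So the models agree to order $D-1$.

**Disagreement at order $D$.** Take $\theta\equiv1$, so that all series are constant in time and $H$ acts as the identity. The linear coefficient of $\xi$ is at least $1$, since $F$ and the coefficients of $\rho$ are positive. By (11), each $y_s$ has order exactly $W_s$.

Let $v$ be the coefficient of $\varepsilon^D$ in $\bar u^+-\bar u^-$. By (10), $v=Lv+\eta\mathbf 1_{\{*\}}$ for some $\eta\ne0$. Since $(I-L)^{-1}\ge I$ entrywise, $\sum_jv_j\ne0$. By (4) at frequency zero, the $D$th cumulants of $O((0,T])$ differ for large $T$.

**The models are reduced.** Keep $\theta\equiv1$. The series $\xi,y_1,\dots,y_r$ have distinct orders, so they are linearly independent. The series $\log x_j$ are distinct nonzero linear combinations of them. Hence the series $x_j-1$ are distinct and nonzero.

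Let $B$ be an $A$-invariant subalgebra containing the row $F$. By (2) and induction, each coefficient $v$ of $x-1$ satisfies $(I-A)v\in B$, and so lies in $B$. Thus $B$ separates all nodes and vanishes at none. It follows that $B=\mathbb R^p$.

**More sensors.** For $n>1$, add to both models $n-1$ isolated unit-rate Poisson nodes, each recorded by its own sensor. The corank is unchanged, and all the stated properties persist. ∎

### C.4 Proof of Proposition 1

The modification adds $F_{1j}H\sum_it_iu_i$ to $\log x_j$. Equations (10) and (11) remain valid once $H\sum_it_iu_i$ is added to $\xi$. This series has zero constant term, so (12) still holds.

The two full systems (2) differ only in the terms $\pm ay_r$, which are $O(\varepsilon^{W_r})$. Lemma A.1 gives $x^+\equiv x^-\pmod{\varepsilon^{W_r}}$. By (3), for any common baseline, the cumulants agree below order $W_r=D(c)/(2m+1)\ge D(c)/7$. ∎

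### C.5 Proof of Theorem 3

We construct a balanced, $A$-invariant subalgebra containing $Y_0$, using Lemma B.1 with $d=D(c)$ throughout.

**First step.** We have $\nu(y^2)=0$ for all $y\in Y_0$. So $Y_0$ restricts injectively to both sides, and $F,F'$ have the same rank $k_0=\dim Y_0$. Each model has at most $k_0+c$ nodes.

By (5), $P_{c+1}(Y_0)$ and $\operatorname{alg}(Y_0)$ have the same restriction to each side. Since $2(c+1)+1\le D(c)$, Lemma A.2 shows that $B_1=\operatorname{alg}(Y_0)$ is balanced. Put $m_1=\dim B_1-k_0+1$. By (5), $B_1\subseteq V_{m_1}$.

**Induction.** Suppose that $B_s\supseteq Y_0$ is a balanced subalgebra with
$$
\dim B_s=k_0-1+m_1+\dots+m_s,\qquad B_s\subseteq V_{W_s},\qquad W_s=m_1\cdots m_s.
$$
Put $Y=B_s+AB_s\subseteq V_{W_s}$. If $Y=B_s$, stop. Otherwise let
$$
m=k_0+c-\dim B_s=c+1-(m_1+\dots+m_s).
$$
We have $m\ge0$ because $B_s$ restricts injectively to $X$.

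We claim that $m\ge1$. If $m=0$, then $B_s$ restricts onto both $\mathbb R^X$ and $\mathbb R^{X'}$. Also $2W_s<(2m_s+1)W_{s-1}\le D(c)$, where $W_0=1$. Given $y\in Y$, choose $w\in B_s$ equal to $y$ on $X$, and $w'\in B_s$ equal to $y-w$ on $X'$. Lemma B.1 gives $\nu((y-w)w')=0$, which forces $y=w$. This contradicts $Y\ne B_s$.

On each side, the restriction of $Y$ either equals that of $B_s$, which is an algebra, or has dimension at least $\dim B_s+1$. In both cases (5) shows that $P_m(Y)$ and $\operatorname{alg}(Y)$ have the same restriction. By (1), $(2m+1)W_s\le D(c)$. Lemmas B.1 and A.2 therefore show that $B_{s+1}=\operatorname{alg}(Y)$ is balanced.

Put $m_{s+1}=\dim B_{s+1}-\dim B_s\ge1$. As $\dim Y\ge\dim B_s+1$, equation (5) gives
$$
B_{s+1}=P_{m_{s+1}}(Y)\subseteq V_{m_{s+1}W_s}.
$$
This completes the induction step. The dimension increases at each step, so the procedure stops at a balanced, $A$-invariant subalgebra $B\supseteq Y_0$.

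**Conclusion.** In each model, delete the nodes outside the classes of $B$ and merge the nodes within each class, as in Section 4.1. This preserves the observed laws. The two resulting models have:

- the same mixing matrix, because $Y_0\subseteq B$;
- the same branching matrix, because $A\mathbf 1_C\in B$ for each class $C$;
- the same rates, because $B$ is balanced.

Their baselines $(I-G)\Lambda$ also coincide, so the observed laws are equal.

If the original models are reduced, then $B$ restricts onto both $\mathbb R^X$ and $\mathbb R^{X'}$. Its classes then pair each node of $X$ with one node of $X'$, and this pairing is the required permutation. ∎
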